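# An Error Floor for Axial-Coupled Plug-and-Play Reconstruction with Nonexpansive Slice Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a better slice denoiser can improve the axial-coupled plug-and-play method of Jia et al. for compressive light-sheet microscopy. We take noise-free data, random binary masks and compression ratio $R$. The slices have $p$ pixels and lie in a subspace of dimension $p/a$ whose projector has constant diagonal, with $\log^3(pR)\ll a\ll R$. The axial bandwidth is $\omega\in[2\pi/R,\pi/2]$. Put $\Omega=R\omega/a$. With probability at least $0.99$, every convex slice prior and every firmly nonexpansive denoiser leaves a worst-case fixed-point error of at least $c\min\{\Omega^2,R^{-1/2}\}$, for all positive penalty and coupling parameters. A linear projection attains this bound up to a constant when $\Omega\le R^{-1/4}$, whereas a convex 3D prior is exact for small $\Omega$. The Lipschitz threshold is sharp: on zero-padded slices, the same algorithm converges with error $O(\Omega^{2m})$, for any fixed $m$, using a linear denoiser of norm arbitrarily close to one.

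## 1. Introduction

Imaging a beating heart at cellular resolution requires more axial planes per second than a camera can read out. Compressive sensing light-sheet microscopy (CS-LSM) meets this demand by masking $R$ consecutive planes and adding them in one exposure. The reconstruction algorithm must then separate the planes.

Jia et al. [1] do so with a plug-and-play (PnP) method [2] based on the alternating direction method of multipliers (ADMM). They avoid 3D regularization by applying one 2D denoiser to every slice and linking adjacent slices with a quadratic penalty. They prove subsequential convergence of bounded iterates for weakly convex priors and large penalty parameters. In their experiments, both axial coupling and stronger denoisers improve accuracy. This raises the question of whether a good enough slice denoiser makes the model as accurate as a 3D prior.

Earlier work does not answer this question. Slice priors with axial total variation (TV) have been successful in other 3D problems [3, 4]. For snapshot imaging, Jalali and Yuan [5] and Zhao and Jalali [6] prove upper bounds for decoders that use a code for the whole volume. Liu et al. [7] prove upper bounds for PnP under a restricted eigenvalue condition. Nonexpansive denoisers are often used to secure convergence [8], and their loss of accuracy has been observed empirically [9]. The nearest classical phenomenon is the saturation of Tikhonov regularization [10], which concerns a fixed linear method as the noise vanishes. We know of no lower bound for the axial-coupled model that holds over a class of nonlinear denoisers.

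We prove such a bound for noise-free, band-limited volumes. The governing quantity is $\Omega=R\omega/a$, which is of the order of the number of degrees of freedom per measurement. Under the conditions in the abstract (Assumption 3.7), the following hold with probability at least $0.99$.

- Every convex slice prior and every firmly nonexpansive denoiser has worst-case fixed-point error at least $c\min\{\Omega^2,R^{-1/2}\}$, even if it is designed for the given masks. The same holds for every nonexpansive denoiser when the ADMM penalty satisfies $\rho\ge\|A\|_2^2/2$, where $A$ is the forward operator. This includes the range analyzed in [1].
- Projection onto the slice subspace gives error $O(\Omega^2)$. For $\Omega\le R^{-1/4}$, no denoiser in the above classes improves on it by more than a constant factor.
- A convex 3D prior recovers the same volumes exactly when $\Omega\le c$.
- For every $m$, after padding each slice with $(m-1)p/a$ zeros, a linear slice denoiser of norm at most $1+\varepsilon$ gives a convergent iteration with error at most $(Cm\Omega^2)^m$. The lower bound holds with the same padding.

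The floor therefore comes from requiring the denoiser to be both slice-wise and nonexpansive.

Section 2 sets up the model. Section 3 proves the lower and upper bounds under deterministic mask conditions and then verifies these conditions for random masks. Section 4 lists open questions.

## 2. Reconstruction Model

### 2.1. Forward model and notation

A volume $v=(v_1,\dots,v_S)$ has $S=NR$ slices, indexed periodically. The data are $b=Av$, where

$$(Av)_j=\sum_{r=1}^R\phi_rv_{(j-1)R+r}\in\mathbb R^p,\qquad j=1,\dots,N,$$

and the masks $\phi_r$ are diagonal with entries in $\{0,1\}$. We extend $\phi_r$ with period $R$ and write $L_f=\|A\|_2^2$.

Slices may be padded with $p_0\ge0$ extra pixels, on which the true volume and the masks vanish. Errors on these pixels are counted. We regard $\mathbb R^p$ as a subspace of $\mathbb R^{p+p_0}$.

On slices, $x\cdot y$ and $|x|$ denote the Euclidean inner product and norm. A bar denotes the axial mean, so that $\overline{\phi z}=S^{-1}\sum_n\phi_nz_n$. On volumes we use $\langle z,z'\rangle=\overline{z\cdot z'}$ and its norm $\|\cdot\|$. Let $(Dz)_n=z_n-z_{n-1}$ and $\Delta=D^\top D$. The letters $c,C$ denote positive absolute constants that may change from line to line.

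Fix a nonzero subspace $T\subset\mathbb R^p$ with orthogonal projector $P$, and a bandwidth

$$2\pi/R\le\omega\le\pi/2.$$

The first inequality allows a full axial oscillation within one shot. Let $\mathcal V_\omega$ be the space of volumes with slices in $T$ and axial Fourier support in $[-\omega,\omega]$.

### 2.2. Axial-coupled reconstruction

Let $\rho,\gamma>0$ and $\sigma=\rho+2\gamma$. Write $\Delta=2I-E-E^\top$, with $E$ strictly lower triangular in the slice index. Given a slice denoiser $\mathcal K$, the algorithm of [1] is

$$
\begin{aligned}
u_n^{k+1}&=\mathcal K\Big(\sigma^{-1}\big[\rho(v^k+d^k)+\gamma(Eu^{k+1}+E^\top u^k)\big]_n\Big),\qquad n=1,\dots,S,\\
v^{k+1}&=(A^\top A+\rho I)^{-1}\big(A^\top b+\rho(u^{k+1}-d^k)\big),\\
d^{k+1}&=d^k+v^{k+1}-u^{k+1}.
\end{aligned}\tag{2.1}
$$

At a fixed point, both primal variables equal one volume $\hat v$, and $\rho d=A^\top(b-A\hat v)$. The fixed points for the true volume $v$ are therefore the solutions of

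$$\hat v_n=\mathcal K(\hat v_n+q_n/\sigma),\qquad q=A^\top A(v-\hat v)-\gamma\Delta\hat v.\tag{2.2}$$

If $\mathcal K$ is the proximal map of $\lambda\psi/\sigma$, with $\psi$ proper, closed and $\kappa$-weakly convex and $\kappa\lambda<\sigma$, then (2.2) reads $q_n\in\lambda\partial\psi(\hat v_n)$. Its solutions are the stationary points of

$$\tfrac12\|Az-b\|_2^2+\lambda\sum_n\psi(z_n)+\tfrac\gamma2\sum_n|z_n-z_{n-1}|^2 .$$

We credit the method with its best fixed point and define

$$\mathcal E(\mathcal K,\rho,\gamma)=\sup_{v\in\mathcal V_\omega,\ \|v\|\le1}\ \inf\{\|\hat v-v\|:\hat v\text{ solves (2.2)}\},$$

with $\inf\emptyset=\infty$.

**Definition 2.1.** The triple $(\mathcal K,\rho,\gamma)$ is *admissible* if one of the following holds:

- (a) $\mathcal K$ is firmly nonexpansive, that is, $|\mathcal Kg-\mathcal Kg'|^2\le(\mathcal Kg-\mathcal Kg')\cdot(g-g')$ for all $g,g'$;
- (b) $\mathcal K$ is nonexpansive and $\rho\ge L_f/2$;
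- (c) $\mathcal K$ is a proximal map as above, with $\kappa\lambda\le\gamma\omega^2/80$.

Case (a) contains every proper closed convex prior, including Tikhonov and TV.

## 3. Error Analysis

### 3.1. The lower bound

The argument runs as follows. To sustain an axial oscillation against the smoothing term, a fixed point needs a nonzero data residual. Back-projected through the masks, this residual pushes different groups of slices in unrelated directions. One monotone relation between $q_n$ and the slice cannot balance all these pushes. The axial term must absorb them, and this forces an error.

We first define the test volumes. Let $\omega_0\in[\omega/2,\omega]$ be the largest multiple of $2\pi/R$ not exceeding $\omega$. Put $\chi_n=\cos(\omega_0n)$ and $s=4\sin^2(\omega_0/2)$. Then $\chi$ has period $R$, and

$$\bar\chi=0,\qquad\overline{\chi^2}=\tfrac12,\qquad\Delta\chi=s\chi,\qquad\omega^2/5\le s\le2.$$

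The test volumes are $\chi\otimes x=(\chi_nx)_n\in\mathcal V_\omega$, for unit vectors $x\in T$.

Next, fix integers $J\ge1$ and $\ell\ge3$ with $J\ell\le R$. For $\alpha=1,\dots,J$, set

$$\theta_\alpha(r)=\sin^2(2\pi r/\ell),\qquad\zeta_\alpha(r)=\sin^3(2\pi r/\ell)\qquad\text{for }(\alpha-1)\ell<r\le\alpha\ell.$$

Set both to zero elsewhere in $\{1,\dots,R\}$ and extend them with period $R$. Let $\theta_0=1-\sum_{\alpha\ge1}\theta_\alpha$ and $\zeta_0=0$. Then

$$|\zeta_\alpha|\le\theta_\alpha,\qquad\sum_{\alpha=0}^J\theta_\alpha=1,\qquad\bar\zeta_\alpha=0,\qquad\sum_{\alpha=0}^J\big(|\Delta\theta_\alpha|+|\Delta\zeta_\alpha|\big)\le C\ell^{-2}.\tag{3.1}$$

The last bound holds pointwise because each window samples a function whose derivative is $C\ell^{-2}$-Lipschitz, and at most two windows contribute at any index.

**Assumption 3.1.** There are constants $C_1,\Lambda>0$ such that

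$$|\overline{\chi\phi}\,x|\le C_1R^{-1/2}|x|\qquad\text{for all }x\in T,\tag{M1}$$

$$\sum_{\alpha=1}^J|P\,\overline{\zeta_\alpha\phi}\,y|\ge\Lambda R^{-1/2}|y|\qquad\text{for all }y\in\mathbb R^p.\tag{M2}$$

The denoiser enters only through the next lemma, a form of Minty's correspondence between nonexpansive and monotone maps [11]. Put $H=A^\top A+\gamma\Delta$.

**Lemma 3.2.** For an admissible triple there is $\tau\ge0$, with $\tau H\preceq I$ and $\tau\gamma\le1/4$, that has the following property. Associate $w=\hat v+\tau q$ with each fixed point. Then any two fixed points, possibly for different true volumes, satisfy

$$(q_n-q'_{n'})\cdot(w_n-w'_{n'})\ge-\frac{\gamma s}{16}\,|w_n-w'_{n'}|^2\qquad\text{for all }n,n'.\tag{3.2}$$

*Proof.* In case (a), take $\tau=0$. The left side is nonnegative by (2.2).

In case (b), take $\tau=1/(2\sigma)$ and note that $H\preceq(L_f+4\gamma)I\preceq2\sigma I$. Expanding

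$$|\hat v_n-\hat v'_{n'}|^2\le|\hat v_n-\hat v'_{n'}+(q_n-q'_{n'})/\sigma|^2$$

shows that the left side is again nonnegative.

In case (c), take $\tau=0$. The operator $\partial\psi+\kappa I$ is monotone, and $\kappa\lambda\le\gamma s/16$. ∎

For a fixed point, let $y=N^{-1}\sum_j(b-A\hat v)_j\in\mathbb R^p$ be the mean residual. Since every shot uses the same masks,

$$\langle q,z\rangle=y\cdot\overline{\phi z}-\gamma\langle\hat v,\Delta z\rangle\qquad\text{for every }R\text{-periodic }z.\tag{3.3}$$

In particular, $\bar q=\bar\phi\,y$ and $\overline{\chi q}=\overline{\chi\phi}\,y-\gamma s\,\overline{\chi\hat v}$. Set

$$\eta=\min\{s\ell^2,\ R^{-1/2},\ 1/16\},\qquad t=1-\tau\gamma s\in[1/2,1].$$

**Lemma 3.3.** Suppose that the triple is admissible and (M1) holds. Let $\hat v$ be a fixed point for a test volume $v$, with $\|\hat v-v\|\le\eta$. Then $w=tv+\tilde e$ with $\|\tilde e\|\le\eta$. Moreover, $\|\hat v\|\le1$, $\|w\|\le1$, and

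$$\langle q,w\rangle\le C_1R^{-1/2}|y|,\qquad\gamma s\le16(C_1+1)R^{-1/2}|y|.$$

*Proof.* Put $e=\hat v-v$. Then $q=-He-\gamma sv$, so $w=tv+\tilde e$ with $\tilde e=(I-\tau H)e$. The norm bounds follow from $0\preceq\tau H\preceq I$ and $\|v\|^2=1/2$.

By (3.3) and (M1),

$$\langle q,v\rangle\le C_1R^{-1/2}|y|-\gamma s(1/2-\eta).$$

Since $H(I-\tau H)\succeq0$, we also have $\langle q,\tilde e\rangle\le\gamma s\eta$. Hence

$$\langle q,w\rangle\le C_1R^{-1/2}|y|-\gamma s/8.$$

Now average (3.2) over all pairs of slices of this one fixed point. Since $|\bar q|\le|y|$ and $|\bar w|\le\eta$,

$$\langle q,w\rangle\ge\bar q\cdot\bar w-\gamma s/16\ge-R^{-1/2}|y|-\gamma s/16.$$

The last two displays give both claims. ∎

**Theorem 3.4.** There is an absolute constant $C_*$ with the following property. If Assumption 3.1 holds with $\Lambda\ge C_*(C_1+1)$, then for every admissible triple there is a test volume whose fixed points all have error greater than $\eta$.

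*Proof.* Suppose not. For each unit $x\in T$, choose a fixed point for $\chi\otimes x$ with error at most $\eta$. Let $M$ be the supremum of $|y|$ over these fixed points. It is finite because the errors are bounded, and positive by Lemma 3.3. With $\Gamma=(C_1+1)R^{-1/2}M$, all the chosen fixed points satisfy

$$\langle q,w\rangle\le\Gamma,\qquad\gamma s\le16\Gamma,\qquad M\eta\le\Gamma.\tag{3.4}$$

Fix $x$ for which $|y|\ge M/2$. Symbols without a superscript now refer to $v=\chi\otimes x$. For $\alpha=0,\dots,J$, choose a unit vector $x_\alpha\in T$ with

$$x_\alpha\cdot\overline{\zeta_\alpha\phi}\,y=|P\,\overline{\zeta_\alpha\phi}\,y|.$$

A superscript $\alpha$ refers to the fixed point chosen for $\chi\otimes x_\alpha$.

*Step 1: comparing the fixed points.* Define

$$\pi_\alpha=\theta_\alpha+2\bar\theta_\alpha-2\,\overline{\theta_\alpha\chi}\;\chi .$$

By (3.1) and the identities for $\chi$,

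$$\pi_\alpha\ge\theta_\alpha\ge|\zeta_\alpha|,\qquad\overline{\pi_\alpha\chi}=0,\qquad\sum_\alpha\pi_\alpha=3.$$

The weights $\Pi_\alpha(n,n')=\pi_\alpha(n)+\zeta_\alpha(n)\chi_{n'}$ are thus nonnegative. Their mean over $n'$ is $\pi_\alpha(n)$, and their mean over $n$ is the constant $\bar\pi_\alpha$.

Apply (3.2) to $(q_n,w_n)$ and $(q^\alpha_{n'},w^\alpha_{n'})$, multiply by $\Pi_\alpha(n,n')$, average over $n,n'$, and sum over $\alpha$. The right side is at least $-\frac{\gamma s}{16}\cdot2(3+3)\ge-\gamma s$. Expanding the left side and using (3.4) gives

$$\langle q,Z\rangle+\Sigma\ \le\ 3\langle q,w\rangle+\sum_\alpha\bar\pi_\alpha\langle q^\alpha,w^\alpha\rangle+\gamma s\ \le\ 22\Gamma,\tag{3.5}$$

where

$$Z_n=\sum_\alpha\Big(\pi_\alpha(n)\,\overline{w^\alpha}+\zeta_\alpha(n)\,\overline{\chi w^\alpha}\Big),\qquad\Sigma=\sum_\alpha\Big(\overline{q^\alpha}\cdot\overline{\pi_\alpha w}+\overline{\chi q^\alpha}\cdot\overline{\zeta_\alpha w}\Big).$$

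*Step 2: $\Sigma$ is small.* Since $\overline{\pi_\alpha\chi}=0$, we have $\overline{\pi_\alpha w}=\overline{\pi_\alpha\tilde e}$. Also $|\overline{q^\alpha}|\le M$. The first terms of $\Sigma$ therefore total at most $3M\eta$ in absolute value. The second terms are

$$\overline{\chi q^\alpha}\cdot\overline{\zeta_\alpha w}=t\,\overline{\zeta_\alpha\chi}\;y^\alpha\cdot\overline{\chi\phi}\,x+(\overline{\chi\phi}\,y^\alpha)\cdot\overline{\zeta_\alpha\tilde e}-\gamma s\,\overline{\chi\hat v^\alpha}\cdot\overline{\zeta_\alpha w}.$$

Using $\sum_\alpha|\zeta_\alpha|\le1$, (M1) and (3.4), we obtain

$$|\Sigma|\le3M\eta+C_1R^{-1/2}M+M\eta+\gamma s\le21\Gamma.\tag{3.6}$$

*Step 3: $\langle q,Z\rangle$ is large.* By Lemma 3.3, $|\overline{w^\alpha}|\le\eta$ and $|\overline{\chi w^\alpha}-tx_\alpha/2|\le\eta$. Hence

$$\Big|Z_n-\frac t2\sum_\alpha\zeta_\alpha(n)x_\alpha\Big|\le4\eta,\qquad|Z_n|\le1.$$

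The choice of $x_\alpha$ and (M2) now give

$$y\cdot\overline{\phi Z}\ge\frac t2\sum_\alpha|P\,\overline{\zeta_\alpha\phi}\,y|-4M\eta\ge\frac\Lambda8R^{-1/2}M-4\Gamma.$$

By (3.1), $|(\Delta Z)_n|\le C\ell^{-2}+2s$. Since $\eta\le s\ell^2$,

$$|\langle\hat v,\Delta Z\rangle|\le s|\langle v,Z\rangle|+\eta(C\ell^{-2}+2s)\le Cs.$$

The volume $Z$ has period $R$, so (3.3) and (3.4) yield

$$\langle q,Z\rangle\ge\frac\Lambda8R^{-1/2}M-C\Gamma.$$

Together with (3.5), (3.6) and $M>0$, this implies $\Lambda\le C(C_1+1)$. Choosing $C_*$ larger than this $C$ gives a contradiction. ∎

### 3.2. Attaining and surpassing the bound

The upper bounds require that volumes invisible to the camera oscillate rapidly along the axis.

**Assumption 3.5.** For some $h>0$,

$$\|z\|\le h\|Dz\|\qquad\text{for all }z\in\mathcal N_T:=T^S\cap\ker A.\tag{M3}$$

We construct a denoiser that stores faint copies of a slice in the padding. The coupling in (2.1) smooths these copies axially, and the denoiser recombines them to cancel the leading terms of the bias. The resulting filter is borrowed from iterated Tikhonov regularization [10].

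Fix $m\ge1$ and suppose $p_0\ge(m-1)\dim T$. Embed $m-1$ mutually orthogonal copies of $T$ isometrically in the padding. Let $U$ be their sum with $T$, with elements $(x,z_1,\dots,z_{m-1})$ and orthogonal projector $P_U$. Put $\beta=1/(2mh^2)$, and define coefficients $c_j$ by the polynomial identity

$$\sum_{j=1}^{m-1}(1-X)^j=\sum_{j=0}^{m-1}c_jX^j.$$

For $\delta>0$, write $z_0=\delta x$ and define $B:U\to U$ and the denoiser by

$$
\begin{aligned}
B(x,z)&=\beta\Big(-\delta^{-1}\sum_{j=0}^{m-1}c_jz_j,\ z_1-z_0,\ \dots,\ z_{m-1}-z_{m-2}\Big),\\
\mathcal K_m&=(I+\gamma B/\sigma)^{-1}P_U .
\end{aligned}
$$

For $m=1$ we have $B=0$ and $\mathcal K_1=P$. In general, $\mathcal K_m$ is well defined for small $\gamma$, and $\|\mathcal K_m\|\to1$ as $\gamma\to0$ with the other parameters fixed.

**Theorem 3.6.** Suppose that (M3) holds, and let $\rho>0$. There is $\delta>0$ such that, for all sufficiently small $\gamma>0$, iteration (2.1) with $\mathcal K_m$ converges linearly from every initial point. For $v\in\mathcal V_\omega$, its limit satisfies

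$$\|\hat v-v\|\le(8mh^2\omega^2)^m\|v\|.$$

*Proof.* We complexify the spaces where needed.

*Step 1: eliminating the padding.* For $\operatorname{Re}\nu\ge0$, put $Y=\Delta+\nu I$ and $W=Y(Y+\beta I)^{-1}$. Then $\|W\|\le1$ and $Y(I-W)=\beta W$.

Suppose that $(x,z)\in U^S$ and that the padding components of $(Y+B)(x,z)$ vanish. Then $(Y+\beta I)z_j=\beta z_{j-1}$, so $z_j=\delta(I-W)^jx$. The first component is therefore $Q_\nu x$, where

$$Q_\nu=Y-\beta\sum_{j=1}^{m-1}W^j=YW^{m-1}.$$

By (M3),

$$\operatorname{Re}\langle Q_\nu x,x\rangle\ge\|Dx\|^2-(m-1)\beta\|x\|^2\ge\frac{\|x\|^2}{2h^2}\qquad\text{for }x\in\mathcal N_T.\tag{3.7}$$

*Step 2: the error.* Equation (2.2) says that $\hat v=(x,z)\in U^S$ and

$$\gamma(\Delta+B)\hat v=P_UA^\top A(v-\hat v).$$

The right side vanishes on the padding. Step 1 with $\nu=0$ gives

$$(\gamma^{-1}PA^\top A+Q_0)(x-v)=-Q_0v.$$

For small $\gamma$, the symmetric operator on the left is at least $(4h^2)^{-1}I$ on $T^S$. Otherwise, unit vectors violating this bound would accumulate, as $\gamma\to0$, at a vector of $\mathcal N_T$ violating (3.7).

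For $v\in\mathcal V_\omega$ we have $\|Q_0v\|\le\omega^2(\omega^2/\beta)^{m-1}\|v\|$. Hence

$$\|x-v\|\le\eta_m\|v\|,\qquad\eta_m=4h^2\omega^2(2mh^2\omega^2)^{m-1}.$$

The padding has norm at most $\delta\sqrt m\,\|x\|$, since $\|I-W\|\le1$. Choose $\delta=\eta_m/(\sqrt m\,(1+\eta_m))$, which does not depend on $\gamma$. The total error is then at most $2\eta_m\|v\|\le(8mh^2\omega^2)^m\|v\|$.

*Step 3: convergence.* The iteration is affine, so it suffices to show that its linear part has spectral radius below one. Suppose that along a sequence $\gamma\to0$ it has an eigenvalue $\mu$ with $|\mu|\ge1$. In this step, $(u,v,d)$ denotes a corresponding eigenvector.

Put $H_0=A^\top A$ and $\vartheta=1-1/\mu$. Then $|\vartheta|\le2$ and $\operatorname{Re}\vartheta\ge|\vartheta|^2/2$. The last two updates in (2.1) give

$$\rho d=-H_0v,\qquad u=(I+\vartheta H_0/\rho)v.$$

Thus $v\ne0$, and we normalize $\|v\|=1$. The first update gives $u\in U^S$ and

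$$P_U(\rho\vartheta I+H_0)v+\gamma(\Delta+B+\vartheta E^\top)u=0.\tag{3.8}$$

Taking the real part of the inner product with $u$, we find

$$\operatorname{Re}\vartheta\,\big(\rho+\|H_0v\|^2/\rho\big)+(1+|\vartheta|^2)\langle H_0v,v\rangle=O(\gamma).$$

Hence $\vartheta\to0$ and $H_0v\to0$. Along a subsequence, $u$ and $v$ tend to one unit vector $(x,z)$ in $\mathcal N=U^S\cap\ker A$.

Project (3.8) onto $\mathcal N$, which removes $H_0v$, and divide by $\gamma$. It follows that $\rho\vartheta/\gamma$ converges to some $\nu$ with $\operatorname{Re}\nu\ge0$, and that

$$(\Delta+\nu I+B)(x,z)\perp\mathcal N.$$

The space $\mathcal N$ is the orthogonal sum of $\mathcal N_T$ and all padding components of $U^S$. So Step 1 applies, with $x\in\mathcal N_T$ and $Q_\nu x\perp\mathcal N_T$. By (3.7), $x=0$, and then $z=0$. This contradicts $\|(x,z)\|=1$. ∎

### 3.3. Random binary masks

**Assumption 3.7.** The $pR$ mask entries are independent and uniform on $\{0,1\}$. The projector satisfies $P_{ii}=1/a$ for $1\le i\le p$, so that $\dim T=p/a$. For a sufficiently large absolute constant $C_0$,

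$$a\ge C_0\log^3(pR),\qquad R\ge C_0a.$$

The condition on $P$ holds for laterally band-limited slices on a periodic pixel grid. It also holds for slices that are constant on blocks of $a$ pixels. In both cases $a$ is the area of a resolution element.

We use three published tools. Let $X=\sum_\iota\xi_\iota B_\iota$, where the $\xi_\iota$ are independent uniform signs and the matrices have dimensions at most $pR$. Put

$$\sigma_X^2=\max\Big\{\Big\|\sum_\iota B_\iota B_\iota^\top\Big\|,\Big\|\sum_\iota B_\iota^\top B_\iota\Big\|\Big\},\qquad\nu_X^2=\sup_{\|F\|_F\le1}\sum_\iota\big(\operatorname{tr}B_\iota^\top F\big)^2.$$

If $X'$ is an independent copy of $X$, then

$$\mathbb E\|X\|\le C\big(\sigma_X+\nu_X\log^{3/2}(pR)\big),\tag{3.9}$$

$$\mathbb P\{\|X\|>\mathbb E\|X\|+r\}\le e^{-r^2/(8\nu_X^2)}\qquad(r>0),\tag{3.10}$$

$$\mathbb E\|X^\top X-\mathbb EX^\top X\|\le4\,\mathbb E\|X^\top X'\|.\tag{3.11}$$

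Bandeira, Boedihardjo and van Handel prove (3.9) for Gaussian coefficients [12, Corollary 2.2 and Lemma 2.5], and Jensen's inequality transfers it to signs. Inequality (3.10) is concentration for convex Lipschitz functions [13, Theorem 6.10]. Inequality (3.11) is decoupling [14, Theorem 8.11].

**Lemma 3.8.** Under Assumption 3.7, the following hold with probability at least $0.99$:

- (M1), with an absolute constant $C_1$;
- (M2), with $\Lambda=C_*(C_1+1)$ and some $\ell\ge\max\{3,cR/a\}$;
- (M3), for every $N$, with $h=C_2R/a$ and an absolute constant $C_2$.

*Proof.* On $\mathbb R^p$ write $\phi_r=(I+\xi_r)/2$, where $\xi_r$ is diagonal with independent signs $\xi_{ri}$. Let $\mathbf e_i$ be the coordinate vectors and $t_i=P\mathbf e_i$. Then $|t_i|^2=1/a$ and $\sum_it_it_i^\top=P$.

Let $G$ be an $R\times J'$ matrix with $J'\le R$, rows $g_r$ and $\|G\|\le1$. Define $X_G:T^{J'}\to\mathbb R^p$ by

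$$X_Gx=\sum_r\xi_r(Gx)_r,\qquad\text{that is,}\qquad X_G=\sum_{r,i}\xi_{ri}\,\mathbf e_i(g_r\otimes t_i)^\top.$$

Its $i$th row is $(G^\top\xi_{\cdot i})\otimes t_i$. Direct calculation gives

$$\mathbb EX_GX_G^\top=\frac{\|G\|_F^2}{a}I,\qquad\mathbb EX_G^\top X_G=G^\top G\otimes I,\qquad\nu_{X_G}\le a^{-1/2}.$$

Therefore (3.9) yields

$$\mathbb E\|X_G\|\le C\big(1+\|G\|_F/\sqrt a\big).\tag{3.12}$$

Multiplying $X_G$ on either side by a fixed matrix multiplies $\nu$ by at most the norm of that matrix.

*Condition (M1).* Take the single column $G=(\chi_r/\sqrt R)_{r\le R}$. Then $\overline{\chi\phi}\,x=X_Gx/(2\sqrt R)$. By (3.12) and Markov's inequality, (M1) holds with an absolute $C_1$, except with probability $0.002$.

*Condition (M2).* Let $J=\lceil C_3a\rceil$, with $C_3$ a large absolute constant, and let $\ell=\lfloor R/J\rfloor$. For large $C_0$ we have $\ell\ge3$ and $J\ell\ge R/2$. Let the columns of $G$ be $\zeta_1,\dots,\zeta_J$, normalized in $\mathbb R^R$. They are orthonormal. Write $X=X_G$.

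Given $X'$, the matrix $XX'^\top$ is a series in the signs $\xi_{ri}$. One of its two variance matrices is $X'X'^\top$. The other is diagonal, with $i$th entry

$$\sum_{i'}P_{ii'}^2\,|G^\top\xi'_{\cdot i'}|^2\le\max_{i'}|G^\top\xi'_{\cdot i'}|^2/a\le\|X'\|^2.$$

Applying (3.11) to $X^\top$, followed by (3.9) and (3.12), gives

$$\mathbb E\|XX^\top-(J/a)I\|\le C\sqrt{J/a}.$$

For large $C_3$, it follows that $XX^\top\succeq\frac J{2a}I$, except with probability $0.002$.

We turn this into a bound on a sum of norms by the spreading argument used for Kashin representations [15]. For $\mathcal I\subset\{1,\dots,J\}$, let $X_{\mathcal I}$ consist of the corresponding column blocks. Fix a small absolute $\epsilon>0$, and take $C_3\ge1/\epsilon$. If $|\mathcal I|=\lceil\epsilon J\rceil$, then (3.12) gives $\mathbb E\|X_{\mathcal I}\|\le C\sqrt{\epsilon J/a}$. By (3.10),

$$\mathbb P\{\|X_{\mathcal I}\|^2>J/(4a)\}\le e^{-cJ}.$$

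There are at most $\exp(2\epsilon J\log(e/\epsilon))$ such sets. For small $\epsilon$ and large $C_3$, all of them satisfy $\|X_{\mathcal I}\|^2\le J/(4a)$, except with probability $0.002$.

Now let $|y|=1$ and $s_\alpha=|X_{\{\alpha\}}^\top y|$. The squares $s_\alpha^2$ sum to at least $J/(2a)$. The largest $\lceil\epsilon J\rceil$ of them sum to at most $J/(4a)$. Each remaining $s_\alpha$ is thus at most $(4\epsilon a)^{-1/2}$, and their squares sum to at least $J/(4a)$. Hence $\sum_\alpha s_\alpha\ge cJ/\sqrt a$.

Jensen's inequality gives $\sum_{r\le R}\zeta_\alpha(r)^2\ge\ell/8$. Since $\bar\zeta_\alpha=0$,

$$\sum_\alpha|P\,\overline{\zeta_\alpha\phi}\,y|\ge\frac{\sqrt{\ell/8}}{2R}\sum_\alpha s_\alpha\ge c\sqrt{J/a}\;R^{-1/2}.$$

For large $C_3$ this is (M2) with $\Lambda=C_*(C_1+1)$.

*Condition (M3).* Let $D_0$ be the nonperiodic difference operator on $R$ slices. Take $G=(I+h^2D_0^\top D_0)^{-1/2}$ and $X=X_G$. The eigenvalues of $D_0^\top D_0$ are $4\sin^2(\pi j/2R)\ge4j^2/R^2$, for $0\le j<R$. Thus $\|G\|_F^2\le1+R/h$, and

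$$\epsilon_1=\big(\|G\|_F+\log^{3/2}(pR)\big)/\sqrt a$$

is as small as we wish when $C_2$ and $C_0$ are large.

Let $X'_i$ denote the rows of $X'$. Given $X'$, the variance matrices of $X^\top X'$ are

$$G^2\otimes\sum_i|X'_i|^2t_it_i^\top\qquad\text{and}\qquad\frac{\|G\|_F^2}{a}X'^\top X'.$$

Applying (3.10) to the vectors $G^\top\xi'_{\cdot i}$ gives $\mathbb E\max_i|X'_i|\le C\epsilon_1$. Hence (3.9), (3.11) and (3.12) give

$$\mathbb E\|X^\top X-G^2\otimes I\|\le C\epsilon_1.$$

The variance matrices of $PX$ are $(\|G\|_F^2/a)P$ and $a^{-1}G^2\otimes I$, so also $\mathbb E\|PX\|\le C\epsilon_1$. Except with probability $0.004$, therefore,

$$\|X^\top X-G^2\otimes I\|\le\tfrac14,\qquad\|PX\|\le\tfrac12.$$

Let $z=Gx\in T^R$ satisfy $\sum_r\phi_rz_r=0$. Then $Xx=-\sum_rz_r$ lies in $T$. In Euclidean norms,

$$|z|^2-\tfrac14|x|^2\le|Xx|^2=|PXx|^2\le\tfrac14|x|^2.$$

Since $|x|^2=|z|^2+h^2|D_0z|^2$, this gives $|z|^2\le h^2|D_0z|^2$. Summing over the shots proves (M3). The failure probabilities add to $0.01$. ∎

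**Theorem 3.9 (main result).** Let Assumption 3.7 hold, let $2\pi/R\le\omega\le\pi/2$, and put $\Omega=R\omega/a$. With probability at least $0.99$ over the masks, the following hold for all $N\ge1$ and $p_0\ge0$.

1. Every admissible triple, even one chosen after seeing the masks, satisfies
$$\mathcal E(\mathcal K,\rho,\gamma)\ge c\min\{\Omega^2,R^{-1/2}\}.$$

2. For $\mathcal K=P$, any $\rho>0$ and all sufficiently small $\gamma>0$, iteration (2.1) converges and $\mathcal E\le C\Omega^2$. Consequently,
$$c\,\Omega^2\le\inf_{\text{admissible}}\mathcal E\le C\,\Omega^2\qquad\text{whenever }\Omega\le R^{-1/4}.$$

3. Let $m\ge2$, $p_0\ge(m-1)p/a$ and $\rho,\varepsilon>0$. There are $\gamma>0$ and a linear denoiser with $\|\mathcal K\|\le1+\varepsilon$ for which (2.1) converges and
$$\mathcal E\le(Cm\,\Omega^2)^m.$$

4. If $\Omega\le c$, every $v\in\mathcal V_\omega$ is the unique minimizer of $\|Az-Av\|_2^2$ over $z\in\mathcal V_\omega$.

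*Proof.* We work on the event of Lemma 3.8. Part 1 is Theorem 3.4, because $s\ell^2\ge c\,\Omega^2$. Parts 2 and 3 are Theorem 3.6 with $h=C_2R/a$, and $P$ is admissible because it is firmly nonexpansive. For part 4, any $z\in\mathcal V_\omega\cap\ker A$ satisfies

$$\|z\|\le h\|Dz\|\le C_2\Omega\|z\|,$$

so $z=0$ when $C_2\Omega<1$. ∎

**Remark 3.10.** Part 1 limits the usable compression ratio. In the setting of the theorem, an admissible method with error $\epsilon<cR^{-1/2}$ must have $R\le Ca\sqrt\epsilon/\omega$. The convex 3D prior in part 4 is exact up to $R=ca/\omega$. The range in which the two bounds of part 2 match is $2\pi\le R\omega\le aR^{-1/4}$. It is nonempty when $R\le(a/2\pi)^4$.

**Remark 3.11.** Admissibility is preserved when the denoiser is conjugated by a translation or a dilation. The relative error bound therefore holds for oscillations of any prescribed amplitude on any axially constant background. In particular, it holds for nonnegative intensities. Tuning $\lambda$ to the amplitude or adding a nonnegativity constraint does not remove it.

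**Remark 3.12.** The lower bound concerns fixed points and does not cover early stopping. It applies to BM3D or a trained network only if that denoiser satisfies Definition 2.1. The restriction on $\kappa\lambda$ in case (c) has the right order for our test volumes: if $\lambda\psi(x)=-\gamma s|x|^2/2$ on the unit ball of $T$, and $\psi=+\infty$ elsewhere, then every test volume is stationary.

The constants are not optimized, so we make no numerical claim at the ratios $R=5$ and $R=15$ used in [1]. Part 3 may require a very small $\gamma$, and we do not bound its iteration count.

## 4. Conclusion and future work

Under Assumption 3.7 and for $2\pi\le R\omega\le aR^{-1/4}$, we determined up to constants the best worst-case accuracy of axial-coupled PnP reconstruction with admissible denoisers on noise-free, band-limited volumes. The error is of order $(R\omega/a)^2$, and a linear projection attains it. The measurements determine the volume exactly, so the floor belongs to the reconstruction model. A convex 3D prior removes it. On padded slices, an arbitrarily small violation of nonexpansiveness raises the order of accuracy as far as desired.

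It remains to find the optimal error when $\Omega>R^{-1/4}$ or $\omega<2\pi/R$, and to treat measurement noise. It is also open whether a similar floor holds when the quadratic coupling is replaced by axial TV.
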